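# Worst-Case Loss of Half the Coverage by Nearly Lazy Deterministic Agents Under Arbitrary Pairwise Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy agent that knows of $k$ agents, itself included, watches a fraction $1/k$ of its domain. Vickery and Paranjape showed that one repartitioning rule for such agents can leave a small gap on a circle. We determine how much coverage the best deterministic rule can guarantee when an adversary schedules arrivals and meetings and any two agents may meet.

Suppose that each agent holds at most $b$ arcs of total length at most $f(k)$, where $f$ is nonincreasing. If $f(k)\le k^{-c}$ for some $c>0$ and all large $k$, then every rule can be driven to a state with $N$ agents in which the covered fraction is at most $2^{-1/b}+o(1)$. If $f(k)\ge 1/k$ and $kf(k)\to\infty$, then some rule always covers at least $2^{-1/b}-o(1)$. This rule also reaches an exact equipartition when arrivals stop and everyone keeps meeting the first agent. For single arcs, the optimal guarantee is therefore one half throughout a wide range of altruism. With no altruism it lies asymptotically between $1/5$ and $1/2$.

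## 1 Introduction

Robots that join a surveillance mission one at a time, and exchange information only in chance encounters, can disagree widely about the size of their team. If each robot sizes its territory by its own count, then news of further teammates makes it give up ground, possibly ground that nobody else is watching. This is known to happen under a natural repartitioning rule. A designer would want to know whether the damage can at least be kept small: *if the rule may be chosen freely, and robots may take somewhat more than their fair share, what fraction of the domain can be guaranteed at all times?* For large teams of deterministic robots that hold one arc each and may meet in arbitrary pairs, we show that the answer is one half over a wide range of shares.

### 1.1 Overview of the literature

Distributed coverage by Voronoi partitions was developed in [2], and versions that need only pairwise gossip appear in [3, 4]. The algorithm in [5] uses overlapping territories and sporadic contact with a base station, and it accommodates changes to the team. Dynamic fair division [6] treats arrivals through a central allocator. None of these models caps a territory by the number of agents that its owner has heard of.

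That cap comes from the closest earlier work, by Vickery and Paranjape [1]. For their rule, they give event sequences that lose coverage with five and with seven agents. The gap in the five-agent example is $1/40$ of the circle. In their simulations of an extended sequence, the gap tends to shrink as the team grows. They suggest that altruism, meaning territory in excess of $1/k$, may be needed to guarantee coverage. We know of no published bound on the size of the loss that applies to all rules.

We borrow several standard ideas. Giving each participant a few random points on a circle comes from consistent hashing [7]. Naming participants by binary words that fork comes from version stamps [8]. Lemma 1 is the usual causality argument for distributed systems [9]. The averaging step in Lemma 2 is the first step of dependent random choice [10], and Lemma 3 adapts the queue exploration of a branching process [11].

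### 1.2 Contribution

We consider deterministic protocols with unlimited memory. An adversary chooses the events, and two agents may meet whether or not their territories touch. An agent that knows $k$ agents holds at most $b$ arcs of total length at most $f(k)$. Here $b$ is fixed and $f$ is nonincreasing.

1. Suppose that $f(k)\le\exp(-(\ln k)^\alpha)$ for some $\alpha>0$ and all large $k$. This includes every decaying power of $k$. Then every protocol can be driven to coverage at most $2^{-1/b}+o(1)$ with exactly $N$ agents (Theorem 1).
2. If $f(k)\ge1/k$ and $kf(k)\to\infty$, some protocol guarantees $2^{-1/b}-o(1)$. It reaches an equipartition if arrivals stop and every other agent meets the first one infinitely often (Theorem 2).
3. Agents with single arcs of length exactly $1/k$ can guarantee $1/5$ for all large $N$ (Theorem 3).

Thus, in the worst case, the gap of [1] grows to at least half of the circle asymptotically, and no change of rule prevents this. Moreover, arcs of length $k^{-0.01}$ give the same limiting guarantee as arcs of length $(\ln\ln k)/k$. The constant $1/2$ enters as the critical probability for percolation on the binary tree of possible arrivals.

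Section 2 fixes the model. Section 3 proves the three theorems, and Section 4 obtains the same constant for discs in a planar domain.

## 2 Preliminaries

### 2.1 Events and knowledge

Until Section 4, the domain is the circle $Q=\mathbb R/\mathbb Z$, and $|A|$ is the length of $A\subseteq Q$. The whole circle counts as an arc.

Initially agent 1 is alone. There are two kinds of events. In an *arrival*, a new agent enters and interacts with one present agent, its *host*. In a *meeting*, two present agents interact.

Agent $i$ has a knowledge set $K_i$, initially $\{i\}$. An event involving $i$ and $j$ replaces both $K_i$ and $K_j$ by their union. We write $k_i=|K_i|$. A *schedule* is any finite sequence of events.

### 2.2 Gossip-based coverage protocols

**Definition 1.** A *protocol* gives each agent a state, taken from an arbitrary set, which determines its region $A_i\subseteq Q$. The initial state of agent 1 is fixed. At an arrival, the states of both participants become functions of the host's previous state. At a meeting, they become functions of the two previous states. No other state changes.

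**Definition 2.** Let $b\ge1$ be an integer and let $f:\mathbb N\to(0,1]$ be nonincreasing. In a *$(b,f)$-protocol*, every $A_i$ is at all times a union of at most $b$ closed arcs, with $|A_i|\le f(k_i)$. Its *guaranteed coverage* is
$$
\operatorname{cov}(N)=\inf\Big|\bigcup_i A_i\Big|,
$$
where the infimum is over all schedules that end with exactly $N$ agents.

In the terminology of [1], the *altruism* of agent $i$ is $|A_i|-1/k_i$, and the agent is *lazy* if this is zero. An *equipartition* is a cover of $Q$ by $N$ regions of length $1/N$.

**Remark 1.** As in the general scheme of [1, Section 2.3], events are outside the agents' control and are not conditioned on their regions. The particular sequences in [1] use only meetings between touching arcs. We make no claim about schedules restricted in that way. We also let the regions of a host and its newcomer overlap.

Call a set of events in a schedule *closed* if, with each event, it contains all earlier events involving either participant.

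**Lemma 1.** *A closed set of events, taken in the original order, is a schedule. Each of its events produces the same states and knowledge sets as in the original schedule.*

*Proof.* Use induction along the retained events. Before such an event, each participant has taken part in exactly the same events as in the original schedule, with the same outcomes. The event is therefore possible and has the same inputs. ∎

**Remark 2.** Lemma 1, and hence Theorem 1, remains valid if protocols can read time stamps and serial numbers chosen by the adversary. Retained events and agents simply keep theirs. Agents have no access to a global count of events or arrivals.

### 2.3 The tree of arrivals

Give one agent the empty binary word as its *label*. When an agent labelled $\sigma$ hosts an arrival, we call the event *arrival $\sigma$*. The host's label becomes $\sigma0$. The newcomer receives the label $\sigma1$ and the permanent *name* $\sigma$.

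A *tree* is a finite set of binary words that is closed under taking prefixes. The names issued so far always form a tree $T$. If $T$ is nonempty, the current labels are the words outside $T$ whose parent lies in $T$.

A word of length $L$ has $L$ *side words*. Each is obtained by taking a nonempty prefix and flipping its last bit.

## 3 Main Results

We first construct a bad schedule for an arbitrary protocol. We then design a protocol that matches the resulting bound, and finally treat agents with no altruism.

### 3.1 A sequence of events that defeats every protocol

Fix a $(b,f)$-protocol, positive integers $N,D,M,L,J$, and $\gamma\in(0,1)$. Suppose we are given $M$ disjoint subsets of $Q$, called *cores*, each of measure $a$, such that

$$
\text{the region of any agent with }k_i\ge D\text{ meets at most }b\text{ cores.}\tag{1}
$$

Put $q=3(M+1)^{2b}$ and assume that

$$
D+2^JL\le N,\qquad 2^{\gamma L-2}\ge\max\{N,q^J\}.\tag{2}
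$$

Algorithm 1 builds a large trial schedule and then deletes most of it. The agents that remain avoid a common set of cores, apart from a few exceptions. One well-informed agent then makes the earliest agents shrink. The choices in steps 3 and 5 are specified in the proof of Lemma 2.

> **Algorithm 1: Construction of a bad schedule**
>
> 1. For $i=1,\dots,D-1$, let agent $i$ host agent $i+1$. Give agent $D$ the empty label.
> 2. Perform arrival $\sigma$ for all words of length less than $L$, in order of length.
> 3. Choose a family $\mathcal U$ of cores and a set $S_0$ of labelled agents.
> 4. For $j=1,\dots,J$, split $S_{j-1}$ into pairs, with at most one agent left over, and let each pair meet. The *type* of a pair is the set of cores met by its two new regions. Select a most frequent type. Form $S_j$ by taking one agent from each pair of that type.
> 5. Choose $z\in S_J$. Keep a closed set of events that includes all events involving $z$ and leaves exactly $N$ agents. Delete the other events.
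> 6. Let $z$ meet each of the agents $1,\dots,D-1$.

**Lemma 2.** *Under (1) and (2),*
$$
\operatorname{cov}(N)\le 2^{-1/b}+\gamma+\frac{5bL}{M}+(1-Ma)+f(D)+Df(2^J).\tag{3}
$$

*Proof.* Put $t=b(L+1)$. We may assume $t<M$, since otherwise the right side of (3) exceeds 1. Every labelled agent knows at least $D$ agents, so (1) applies to it.

*Choosing the cores.* Let $B_\tau$ be the region held by an agent just after it receives label $\tau$ in step 2. For $\sigma\in\{0,1\}^L$, let $C(\sigma)$ be the set of cores that meet $B_\sigma$ or meet $B_\tau$ for some side word $\tau$ of $\sigma$. Then $|C(\sigma)|\le t$.

Set
$$
u=1-2^{-(1-\gamma)/b},\qquad r=\lfloor u(M-t)\rfloor,
$$
and let $\mathcal U$ be a uniformly random family of $r$ cores. Call $\sigma$ *clean* if $C(\sigma)\cap\mathcal U=\emptyset$. This has probability at least
$$
\prod_{i=0}^{t-1}\Big(1-\frac r{M-i}\Big)\ge(1-u)^t=2^{-(1-\gamma)(L+1)}.
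$$
There are $2^L$ words of length $L$, so some choice of $\mathcal U$ has at least $2^{\gamma L-1}$ clean words. Fix that choice, and let $S_0$ consist of the agents with clean labels.

*Gathering knowledge.* A type contains at most $2b$ cores, so there are at most $(M+1)^{2b}$ types. A set of $x\ge2$ agents yields at least $x/3$ pairs. By (2) and induction, $|S_j|\ge q^{J-j}$. In particular, there is an agent $z\in S_J$.

Define the *bracket* of $z$ recursively. It contains the round-$J$ meeting of $z$. With each meeting of round $j>1$, it contains the round-$(j-1)$ meetings of both participants. Every meeting in the bracket has the type selected in its round.

Only one agent advances from any pair, so the bracket has $2^{J-j}$ meetings in round $j$. It therefore involves $2^J$ distinct agents of $S_0$, and $z$ knows all of them.

Remove from $\mathcal U$ all cores in the $J$ selected types, and let $U$ be the union of the remaining cores. Then
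$$
|U|\ge(r-2bJ)a.\tag{4}
$$

*Deleting events.* Start with the tree of all proper prefixes of the labels of the $2^J$ bracket agents. It has at most $2^JL\le N-D$ words. Go through the other clean words one by one, adding their missing proper prefixes in order of length. Stop as soon as the tree $T$ has $N-D$ words. This size is reached, because the clean words have at least $2^{\gamma L-2}\ge N$ distinct parents.

Keep the events of step 1, the arrivals $\sigma\in T$, and the bracket. This set is closed. Indeed, the earlier events of the host of arrival $\sigma$ belong to step 1 or are arrivals at prefixes of $\sigma$. The earlier events of a participant in a bracket meeting belong to step 1, are arrivals at proper prefixes of its label, or lie in the bracket. By Lemma 1 we obtain a schedule with $D+|T|=N$ agents, in which all retained events have their original outcomes.

*Locating the regions.* We claim that at most one labelled agent now has a region meeting $U$. For a bracket agent, the last event is a meeting of a selected type, so its region misses $U$.

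Any other labelled agent holds $B_\tau$, where $\tau\notin T$ and the parent of $\tau$ lies in $T$. That parent was put in $T$ as a proper prefix of some clean word $\sigma$. If $\tau$ is $\sigma$ or a side word of $\sigma$, then $B_\tau$ misses $U$. Otherwise $\tau$ is the shortest proper prefix of $\sigma$ missing from $T$. This can occur only for the last clean word processed. The claim follows, and the exceptional region has measure at most $f(D)$.

Step 6 changes only the regions of $z$ and of agents $1,\dots,D-1$. Afterwards each of these $D$ agents knows at least $2^J$ agents. The covered measure is thus at most
$$
1-|U|+f(D)+Df(2^J).
$$
Condition (2) implies $J\le L$, so
$$
r-2bJ\ge uM-t-1-2bJ\ge uM-5bL.
$$
Since $Ma\le1$ and $r\le M$, (4) gives $|U|\ge u-5bL/M-(1-Ma)$. Finally, $2^x\le1+x$ on $[0,1]$, so $1-u\le2^{-1/b}+\gamma$. This proves (3). ∎

**Theorem 1.** *Suppose that, for some $\alpha>0$,*
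$$
f(k)\le\exp\big(-(\ln k)^\alpha\big)\quad\text{for all large }k.\tag{5}
$$
*Then every $(b,f)$-protocol satisfies*
$$
\operatorname{cov}(N)\le2^{-1/b}+o(1)\qquad(N\to\infty).
$$
*The error term depends only on $b$ and $f$. If $f(k)=O(1/k)$, it is $O(N^{-1/6})$.*

*Proof.* Take as cores $M$ equally spaced closed arcs of length $a=1/M-2f(D)$. This length is positive for large $N$ with the parameters below. Consecutive cores are at distance $2f(D)$, so an arc of length at most $f(D)$ meets at most one of them. Hence (1) holds, and $1-Ma=2Mf(D)$.

Write $\lambda=\ln N$ and choose
$$
\gamma=\lambda^{-1/2},\quad L=\lceil\lambda^3\rceil,\quad M=\lceil\lambda^4\rceil,\quad
J=\lfloor\tfrac12\log_2N\rfloor,\quad D=\big\lceil e^{(5\ln\lambda)^{1/\alpha}}\big\rceil.\tag{6}
$$
Then $D+2^JL=N^{1/2+o(1)}$ and $\gamma L\ge\lambda^{5/2}$, while $J\log_2q=O(\lambda\ln\lambda)$. So (2) holds for large $N$. By (5), for large $N$,
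$$
f(D)\le\lambda^{-5},\qquad Df(2^J)\le D\exp\big(-(\lambda/3)^\alpha\big)\to0.
$$
Thus every error term in (3) tends to zero.

If $f(k)=O(1/k)$, choose instead
$$
\gamma=N^{-1/6},\quad L=\lceil N^{5/24}\rceil,\quad M=\lceil N^{9/24}\rceil,\quad
D=\lceil N^{13/24}\rceil,\quad J=\lfloor\tfrac{17}{24}\log_2N\rfloor.
$$
Now $D+2^JL=O(N^{22/24})$ and $\gamma L\ge N^{1/24}$, while $J\log_2q=O(\lambda^2)$. So (2) again holds for large $N$, and every error term in (3) is $O(N^{-1/6})$. ∎

### 3.2 Placement of new agents

A *table* assigns $b$ points of $Q$, called *homes*, to every binary word. We need one table that spreads out the homes of every large tree, even after a few of its words are discarded.

The reason such a table exists is as follows. A set of measure $w$ contains all $b$ random homes of a word with probability $w^b$. If $w^b<1/2$, these words form a subcritical percolation, which is very unlikely to contain a large tree.

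We use Hoeffding's inequality [12] in this form: if $X$ is binomial with parameters $2n$ and $p$, then $\Pr(X\ge2np+x)\le e^{-x^2/n}$ for $x\ge0$.

**Lemma 3.** *For each $n$ in some set of positive integers, let $\mathcal P_n$ be a partition of $Q$ into $m_n\le n$ measurable cells, and put*
$$
\eta_n=2\sqrt{\frac{m_n}{n}\ln\frac{4en}{m_n}}.
$$
*There is a table with the following property. For every such $n$, every tree $T$ of $n$ words, and every $E\subseteq T$ with $|E|\le m_n$, the union $W$ of the cells of $\mathcal P_n$ that contain a home of a word in $T\setminus E$ satisfies*
$$
|W|^b>\tfrac12-\eta_n.
$$
*In particular, $|W|\ge2^{-1/b}-2\eta_n$.*

*Proof.* Choose all homes independently and uniformly. Fix $n$ and write $m=m_n$ and $\eta=\eta_n$. Note that $m\le\eta n$.

Fix a union $W$ of cells with $p=|W|^b\le\frac12-\eta$. Call a word *open* if all its homes lie in $W$. Words are open independently, each with probability $p$. Call $W$ *bad* if there are $T$ and $E$ as in the statement such that all words of $T\setminus E$ are open.

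For $I\subseteq\{1,\dots,2n\}$, define the *$I$-search* as follows. A queue initially holds the empty word. Step $j$ removes the first word in the queue. If that word is open or $j\in I$, the word is *expanded*, meaning that its two children join the queue. The search stops if the queue becomes empty. After $j$ steps with $s$ expansions, the queue has $1+2s-j$ words.

Suppose that $W$ is bad, with witnesses $T$ and $E$. Run the search that expands a word when it is open or lies in $E$. For its first $2n$ steps, this agrees with an $I$-search for some $I$ with $|I|\le m$. If it ever stops, it has expanded all of $T$, and so has taken at least $2n+1$ steps. The queue is therefore nonempty after $2n$ steps, which forces at least $n$ expansions in those steps. Hence this $I$-search finds at least $n-m$ open words in its first $2n$ steps.

For fixed $I$, each step inspects a new word, chosen using only the results of earlier steps. The number of open words found in the first $2n$ steps is thus stochastically dominated by a binomial variable with parameters $2n$ and $p$. Since
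$$
n-m-2np\ge2\eta n-m\ge\eta n,
$$
the probability of finding at least $n-m$ open words is at most
$$
e^{-\eta^2n}=(4en/m)^{-4m}.
$$

There are at most $(2en/m)^m$ choices of $I$ and $2^m$ choices of $W$. So the probability that some $W$ is bad is at most
$$
(4en/m)^{-3m}\le(4en)^{-3},
$$
because $x\ln(4en/x)$ increases on $[1,n]$. These bounds sum over $n$ to less than 1. Some table therefore has no bad $W$ for any $n$, which gives the first assertion.

The second assertion is trivial if $2\eta\ge1$. Otherwise it follows from $(1-2\eta)^{1/b}\ge1-2\eta$. ∎

### 3.3 An optimal protocol that reaches an equipartition

Assume now that $f(k)\ge1/k$ for all $k$. For $n=N-1$, let $\mathcal P_n$ consist of
$$
m_n=\lfloor4b/f(N)\rfloor
$$
equal half-open arcs, whenever this number is at most $n$. Fix a table given by Lemma 3. It is part of the protocol, and the adversary may know it.

Labels now start at agent 1. Agents store their labels and names, so they can keep their knowledge sets and look up the homes of their names.

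Staying near these homes is enough for the coverage bound. To reach an equipartition as well, agent 1 *registers* agents one at a time. Let $R$ be the number registered so far. Each registered agent holds a *ticket* $(s,r,\mu)$. Here $s$ is its place in the order of registration, $r$ is a recent value of $R$, and $\mu$ is either *wide* or *narrow*. Tickets change only in events involving agent 1, so agent 1 always knows all of them. Write $I_{s,r}=[(s-1)/r,\,s/r]$.

> **Algorithm 2: Homes and registration**
>
> Initially $R=1$ and agent 1 holds $(1,1,\text{narrow})$. In an event between agent 1 and agent $j$, apply the first rule that fits, if any.
>
> 1. If $j$ is unregistered and all tickets have the form $(\cdot,R,\text{narrow})$, increase $R$ by one. Give $j$ the ticket $(R,R,\text{wide})$ and agent 1 the ticket $(1,R,\text{wide})$.
> 2. If $j$ is registered and some ticket has second entry $R-1$, give $j$ the ticket $(s_j,R,\text{wide})$.
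> 3. If $j$ is registered, make the tickets of $j$ and agent 1 narrow.
>
> Regions are determined as follows.
>
> - An unregistered agent $i$ holds all points within distance $\rho$ of its homes, where $\rho$ is the least radius giving total length $f(k_i)$.
> - An agent with ticket $(s,r,\mu)$ holds $I_{s,r}$ if $\mu$ is narrow and $k_i=r$. Otherwise it holds the closed arc of length $f(k_i)$ centred at $s/r$.

Every region has length $1/k_i$ or $f(k_i)$. This is therefore a $(b,f)$-protocol with nonnegative altruism.

**Lemma 4.** *If $N$ agents are present and $Rf(N)\ge4$, then the registered agents cover $Q$.*

*Proof.* At least one of the following always holds:

- (A) Every ticket has the form $(\cdot,R-1,\text{narrow})$ or $(\cdot,R,\text{wide})$.
- (B) Every ticket has second entry $R$.

Indeed, (B) holds initially, and rule 1 produces (A). Rule 2 applies only when (B) fails, and it preserves (A). Rule 3 applies only under (B), and it preserves (B).

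An agent with ticket $(s,r,\mu)$ either holds $I_{s,r}$ or covers all points within distance $f(N)/2\ge2/R$ of $s/r$. The second alternative applies whenever its ticket is wide.

Under (B), the agent with place $s$ therefore covers $I_{s,R}$, and these arcs cover $Q$.

If (B) fails, then (A) holds and $R\ge2$, so $2/R\ge1/(R-1)$. For $s\le R-1$, both $s/R$ and $s/(R-1)$ lie in $I_{s,R-1}$. The agent with place $s$ thus covers $I_{s,R-1}$ with either form of ticket. These arcs cover $Q$. ∎

**Theorem 2.** *Suppose that $f(k)\ge1/k$ for all $k$, and put $g_N=Nf(N)$. For every $N$, Algorithm 2 satisfies*
$$
\operatorname{cov}(N)\ge2^{-1/b}-12\sqrt{\frac{b\ln(2g_N)}{g_N}}.\tag{7}
$$
*Moreover, consider an infinite sequence of events with finitely many arrivals, in which every other agent meets agent 1 infinitely often. After finitely many events, all agents are lazy and their regions form a fixed equipartition into arcs.*

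*Proof.* We have $1\le g_N\le N$. If $g_N<8b$, the right side of (7) is negative. Assume that $g_N\ge8b$, and put $n=N-1$ and $m=\lfloor4b/f(N)\rfloor$. Then
$$
m\ge\frac{2b}{f(N)},\qquad \frac mn\le\frac{8b}{g_N}\le1.
$$

By Lemma 4 we may assume $R<4/f(N)$, so that $R\le m$. Let $T$ be the tree of the $n$ names, and let $E$ be the set of names of registered agents. Then $|E|\le m$.

Every unregistered agent has radius $\rho\ge f(k_i)/(2b)\ge f(N)/(2b)\ge1/m$. It therefore covers each cell of $\mathcal P_n$ containing one of its homes. By Lemma 3, the covered length is at least $2^{-1/b}-2\eta_n$. Since $x\ln(4e/x)$ increases on $(0,1]$,
$$
2\eta_n\le4\sqrt{\frac{8b}{g_N}\ln\frac{eg_N}{2b}}\le12\sqrt{\frac{b\ln(2g_N)}{g_N}}.
$$
This proves (7).

Now take an infinite sequence as in the statement, with $N$ agents in all. The number $R$ is nondecreasing and at most $N$, so it is eventually constant. Once every other registered agent has subsequently met agent 1, all tickets have second entry $R$. Once each has met agent 1 again, all tickets are narrow.

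A meeting of agent 1 with an unregistered agent would then increase $R$. Hence $R=N$, and the tickets no longer change. Eventually $k_i=N$ for every $i$, and from then on the regions are $I_{1,N},\dots,I_{N,N}$. ∎

**Corollary 1.** *Suppose that $f(k)\ge1/k$, that $kf(k)\to\infty$, and that (5) holds. Then the largest value of $\liminf_{N\to\infty}\operatorname{cov}(N)$ over all $(b,f)$-protocols is exactly $2^{-1/b}$.*

**Remark 3.** A bounded multiple of the fair share already comes close to this limit. For $b=1$ and $f(k)=\min\{1,C/k\}$ with $C\ge2$, inequality (7) gives coverage at least $\frac12-O(\sqrt{\ln C/C})$ for all $N\ge C$. By Theorem 1, no value of $C$ gives a limit above $\frac12$.

### 3.4 Agents with no altruism

Inequality (7) says nothing when $f(k)=1/k$. A direct count shows that a constant fraction can still be guaranteed.

**Theorem 3.** *Consider protocols in which each agent $i$ holds one arc of length exactly $1/k_i$. All of them satisfy $\operatorname{cov}(N)\le\frac12+O(N^{-1/6})$. One of them satisfies $\operatorname{cov}(N)\ge\frac15$ for all large $N$.*

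*Proof.* The first statement is a case of Theorem 1.

For the second, give agent 1 and every binary word one independent uniform home. Each agent holds the arc of length $1/k_i$ centred at its home.

Fix a tree of $N-1$ names. The $N$ homes cut the circle into gaps $G_1,\dots,G_N$, listed from the home of agent 1. These are distributed as the spacings of $N-1$ uniform points in $[0,1]$, and so are exchangeable. Since $k_i\le N$, every schedule with this tree covers length at least
$$
X=\sum_{i=1}^N\min\{G_i,1/N\}.
$$

Suppose that $X\le1/5$ and that exactly $j$ gaps are at least $1/N$. Then $j\ge1$, and the other $N-j$ gaps sum to at most $y=1/5-j/N$. Almost surely all gaps are positive, so $j<N/5$.

The sum of $N-j$ specified gaps has the law of the $(N-j)$-th smallest of $N-1$ uniform points. It is at most $y$ with probability at most
$$
\binom{N-1}{N-j}y^{N-j}\le\binom Nj y^{N-j}.
$$
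Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, so that $\binom Nj\le e^{NH(j/N)}$. Summing over the choices of the large gaps gives
$$
\Pr(X\le\tfrac15)\le\sum_{1\le j<N/5}e^{N\varphi(j/N)},\qquad
\varphi(x)=2H(x)+(1-x)\ln(\tfrac15-x).
$$

The function $\varphi$ is concave on $(0,\frac15)$. Indeed, $H$ is concave, and the last term has second derivative $-(\frac35+x)/(\frac15-x)^2$. At $x=1/14$,
$$
\varphi=2\ln14-\tfrac{13}{7}\ln13-\tfrac{13}{14}\ln\tfrac{70}{9}<-1.3901,
$$
$$
\varphi'=2\ln13+\ln\tfrac{70}9-\tfrac{65}9\in(-0.042,\,0).
$$
The tangent line at this point shows that $\varphi<-1.387$ throughout $(0,\frac15)$.

The number of trees with $N-1$ words is a Catalan number, and is less than $4^N$. So the probability that any of them has $X\le1/5$ is at most $N(4e^{-1.387})^N$. This is summable because $\ln4<1.3863$. By the Borel–Cantelli lemma, almost every choice of homes works for all large $N$. Fixing one such choice gives a deterministic protocol. ∎

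## 4 Generalization to Planar Domains

The constant $2^{-1/b}$ comes from the tree of arrivals and is not special to the circle. Let $Q\subset\mathbb R^2$ be a compact domain of area 1, bounded by finitely many piecewise smooth closed curves.

In a *planar $(b,f)$-protocol*, agent $i$ chooses at most $b$ closed discs whose areas sum to at most $f(k_i)$. It holds the part of $Q$ inside them. Define $\operatorname{cov}(N)$ using area. The proofs of Lemmas 1–3 use no property of the circle, so these lemmas apply unchanged.

**Theorem 4.** *If $kf(k)\to\infty$ and (5) holds, then the largest value of $\liminf_{N\to\infty}\operatorname{cov}(N)$ over all planar $(b,f)$-protocols is exactly $2^{-1/b}$.*

*Proof.* For the upper bound, take $\gamma,L,J,D$ from (6). Draw a square grid of side $h=\lambda^{-2}$, and let $M$ be the number of its squares contained in $Q$. Then $M=(1+o(1))\lambda^4$.

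Put $d=2\sqrt{f(D)}$, which is $o(h)$. Shrink each of the $M$ squares about its centre to side $h-d$, and use the results as cores. They are at mutual distance at least $d$, while a disc of area at most $f(D)$ has diameter less than $d$. Thus (1) holds, and $Ma=M(h-d)^2\to1$. Condition (2) and the other terms of (3) are handled exactly as in Theorem 1.

For the lower bound, let $\mathcal P_{N-1}$ consist of the nonempty intersections of $Q$ with the half-open squares of a grid of side $\sqrt{f(N)/(2\pi b)}$. There are $O(b/f(N))=o(N)$ cells, so Lemma 3 applies for large $N$ and $\eta_{N-1}\to0$.

Take the table from that lemma. Let each named agent hold the $b$ discs of area $f(k_i)/b$ centred at its homes, and let agent 1 hold any admissible region. Each of these discs has radius at least $\sqrt{f(N)/(\pi b)}$, so it contains the cell of its centre. Lemma 3 with $E=\emptyset$ gives coverage at least $2^{-1/b}-o(1)$. ∎

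## 5 Concluding Discussion

Under arbitrary pairwise events, the loss observed in [1] cannot be made small in large teams by choosing a better deterministic rule. For single arcs and shares satisfying (5), the worst-case loss is asymptotically at least one half. Any diverging multiple of the fair share limits the loss to one half, and further altruism within (5) does not improve this limit. Splitting a territory does improve it: with $b$ pieces the optimal loss is $1-2^{-1/b}$, which is about $(\ln2)/b$ for large $b$.

Several questions remain. With no altruism, we have located the optimal constant only within $[1/5,1/2]$. We do not know how far condition (5) can be relaxed before the constant changes. Our tables are obtained by a probabilistic argument, and an explicit construction would be useful. Finally, the optimal guarantee is open when only touching agents may meet and the protocol must also reach an equipartition.
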